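\documentclass[10pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{times,cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\sloppy

\title{The Minimax Number of False Alarms for Detecting Changes in a Periodic Signal of Unknown Period in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Change detection is studied for a periodic signal in white Gaussian noise of known variance, when the signal is unknown and no bound on its integer period is available. False alarms are then unavoidable, because a long period can begin by imitating a short one. Their minimax expected number over an infinite horizon is studied for algorithms that must detect, with high probability, every change that occurs after more than $\kappa$ periods and is sufficiently informative over a short window. For periods up to $T$, this number is of order $T$ if $1<\kappa<2$ and of order $\log T$ if $\kappa>2$. It is found to within an additive constant on an explicit interval of values of $\kappa$ to the right of each integer $m\geq2$. In particular, it equals $\log_\varphi T+O(1)$ for $2<\kappa<\varphi^2$, where $\varphi$ is the golden ratio. The upper bound rests on a noise-tolerant version of the three squares lemma. With $O(\log\log T)$ further false alarms, the delay is also first-order optimal in probability for every fixed change, as the change point tends to infinity.
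\end{abstract}

\section{Introduction}
Quickest change detection is concerned with raising an alarm soon after the law of a data stream changes, while keeping false alarms rare \cite{lorden,pollak,lai}. For data whose normal behavior repeats, Banerjee, Gurram, and Whipps introduced independent and periodically identically distributed (i.p.i.d.) processes \cite{bgw-bayes}. In \cite{bgw} they showed that a Periodic-CUSUM algorithm asymptotically attains the minimax delay $(\log\beta)/I$, where $\beta$ is the mean time to false alarm and $I$ is the average Kullback-Leibler divergence over a period. The period and the pre-change law are inputs to that algorithm, to be learned from training data.

No finite record, however, can certify a period. Three examples show the difficulty.
\begin{enumerate}[leftmargin=*]
\item Traffic: Counts collected from Monday to Friday suggest a period of one day. Saturday then looks like a change, although it belongs to a weekly cycle. Once the week has been learned, an annual holiday has the same effect.
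\item Neuroscience: A protocol may replace every twentieth trial by a control trial. The first control trial looks like a change in the firing pattern.
\item Medicine: If every fourth heartbeat has a different shape, the rhythm is periodic, but the first such beat cannot be told from the onset of a new rhythm.
\end{enumerate}
Any algorithm that reacts to real changes must also react to these events. In this paper we ask the following question. \emph{If all that is known is that the normal regime is periodic, how many false alarms are unavoidable?}

We answer it for the regression model of \cite{bgw}, with Gaussian noise of known variance. The algorithm is allowed a warm-up of $\kappa$ periods, without being told how long a period is. After the warm-up, it must detect every change that carries enough information in a short window (Definition~\ref{def:class}, with a sufficiently large constant $C$). Let $N^*(T)$ be the smallest possible worst-case expected number of false alarms over signals with period at most $T$. We prove that
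\begin{equation}\label{eq:intro}
N^*(T)=\begin{cases}
\Theta(T), & 1<\kappa<2,\\
\Theta(\log T), & \kappa>2,\\
\dfrac{\log T}{\log\lambda_m}+O(1), & m<\kappa<1+\lambda_m,
\end{cases}
\end{equation}
where, for an integer $m\geq2$, $\lambda_m$ is the positive root of
\begin{equation}\label{eq:lambda}
\lambda^2=(m-1)\lambda+1.
\end{equation}
Thus there is a sharp transition at two periods of warm-up. Just above it, the count is governed by the golden ratio $\lambda_2$, and the hardest signals are built from the Fibonacci word. For each $\kappa$, one algorithm attains \eqref{eq:intro} for all $T$.

The closest earlier work falls into two groups. The first is statistical. The i.p.i.d. theory in \cite{bgw-bayes,bgw,oley} covers unknown post-change laws, but takes the period and the pre-change law as given. Unknown pre-change laws are treated for i.i.d. data in \cite{laixing,huang,bhatt}. The last two papers measure delay in probability, as we do, and obtain delays that are logarithmic in the horizon. In those models the probability of ever raising a false alarm can be made small, which is impossible here. Accepting finitely many errors on an infinite horizon is in the spirit of Cover \cite{cover}.

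The second group is combinatorial. The three squares lemma of Crochemore and Rytter \cite{cr}, in the form stated in \cite{bannai}, says the following. If $u^2$, $v^2$, and $w^2$ are prefixes of a word, $|u|<|v|<|w|$, and $u$ is not a power of a shorter word, then $|w|\geq|u|+|v|$. This is the source of the golden ratio in \eqref{eq:intro}, and we claim no novelty for the noiseless combinatorics. With noise, periodicity can be verified only up to a tolerance, and the exact arguments no longer apply. For example, the proof in \cite{cr} uses the theorem of Fine and Wilf \cite{fw}, by which a long sequence with two coprime periods is constant. Yet for odd $q$, the sequence $(-1)^i\cos(\pi i/q)$ has period $q$, has period $q-2$ up to an error of $2\pi/q$, and is far from constant. Periods with a limited total number of mismatches are studied in \cite{ergun,ckw}. In our problem every window has its own tolerance, and the exact growth rate is needed. Our main technical result, Lemma~\ref{lem:five}, shows that the rate $\lambda_m$ survives such a tolerance.

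\section{Model and Problem Formulation}
Intervals $[s,t]$ of time indices are sets of consecutive integers, and logarithms without a base are natural.

\subsection{Statistical Model}
In the normal regime,
\begin{equation}\label{eq:model}
X_n=\theta_n+Z_n,\qquad \theta_{n+T}=\theta_n,\qquad n\geq1,
\end{equation}
where the $Z_n$ are independent $\mathcal N(0,1)$ variables. This is an i.p.i.d. process with densities $f_n=\mathcal N(\theta_n,1)$. The positive integer $T$ and the real numbers $\theta_1,\dots,\theta_T$ are unknown and unrestricted.

\subsection{Change Point Model}
Let $\theta'$ be another unknown sequence with period $T$. When the change point is $\nu$,
\begin{equation}
X_n=\begin{cases}\theta_n+Z_n,& n<\nu,\\ \theta'_n+Z_n,& n\geq\nu.\end{cases}
\end{equation}
We write $\Prob_\nu$ for this law, and $\Prob^\theta_\infty$, $\Expect^\theta_\infty$ when there is no change. The Kullback-Leibler divergence carried by the first $d$ post-change samples is
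\begin{equation}
I(\nu,d)=\frac12\sum_{n=\nu}^{\nu+d-1}(\theta'_n-\theta_n)^2,
\end{equation}
and the information number of \cite{bgw} is $I=I(1,T)/T$.

\subsection{Problem Formulation}
Since false alarms will occur, observation must continue after an alarm. A \emph{monitor} is a random set $\cA$ of alarm times such that the event $\{n\in\cA\}$ is determined by $X_1,\dots,X_n$ and, possibly, independent randomization.

\begin{definition}\label{def:class}
Let $\kappa>1$ and $C>0$. A monitor belongs to the class $\cM(\kappa,C)$ if
\begin{equation}\label{eq:detect}
\Prob_\nu\big(\cA\cap[\nu,\nu+d-1]\neq\emptyset\big)\geq1-\nu^{-2}
\end{equation}
for every $T$, all $\theta,\theta'$ with period $T$, every $\nu>\kappa T$, and every positive integer $d\leq\sqrt\nu$ such that
\begin{equation}\label{eq:visible}
I(\nu,d)\geq C\big(\log\nu+\sqrt{d\log\nu}\big).
\end{equation}
\end{definition}

For example, suppose that $|\theta'_n-\theta_n|\geq\gamma>0$ for all $n$. Then, for large $\nu$, the definition asks for a delay of $O(\log\nu)$, with a constant that depends on $\gamma$ and $C$ but not on $T$.

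The cost of a monitor and the minimax cost are
\begin{equation}
N(\cA,T)=\sup_\theta\Expect^\theta_\infty|\cA|,\quad N^*(T)=\inf_{\cA\in\cM(\kappa,C)}N(\cA,T),
\end{equation}
where the supremum is over sequences with period at most $T$. The infimum allows the monitor to depend on $T$, but our algorithms do not use this freedom. In bounds on these quantities, the implied constants depend only on $\kappa$, $m$, and $C$.

Section~\ref{sec:main} gives an algorithm and proves \eqref{eq:intro}. Section~\ref{sec:late} refines the algorithm to obtain the best first-order delay for late changes. Section~\ref{sec:num} evaluates the lower bounds in an example.

\section{Change Detection in a Sequence With Unknown Period}\label{sec:main}
For a lag $p\geq1$ and an interval $K$ with $\min K>p$, define
\begin{equation}
Q_p(K)=\sum_{i\in K}\big[(X_i-X_{i-p})^2-2\big].
\end{equation}
If $\mu_i$ is the mean of $X_i$, then $Q_p(K)$ is an unbiased estimate of
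\[
\Delta_p(K)^2=\sum_{i\in K}(\mu_i-\mu_{i-p})^2.
\]
Its accuracy is measured by
\begin{equation}
\eta_n(d)=162\big(\log n+\sqrt{d\log n}\big).
\end{equation}

Given $\kappa>1$, put
\begin{equation}\label{eq:const}
\begin{gathered}
m=\max\{2,\lceil\kappa\rceil-1\},\qquad H=24m,\\
B=16H^2+1,\qquad C_m=324(B+2),
\end{gathered}
\end{equation}
and let $n_0$ be a sufficiently large constant depending only on $\kappa$. The \emph{Lag-Scan} monitor $\cA_{ls}$ raises an alarm at every $n<n_0$. At a time $n\geq n_0$, it raises an alarm if there are an integer $s\leq n$ later than the previous alarm and an integer $p$ such that
\begin{gather}
n-s+1\leq\sqrt s,\qquad \frac{s}{2\kappa}\leq p<\frac s\kappa,\label{eq:range}\\
Q_p(K)\leq\eta_n(|K|)\ \text{ for all intervals }K\subset[p+1,s-1],\label{eq:fit}\\
Q_p([s,n])>B\,\eta_n(n-s+1).\label{eq:break}
\end{gather}
In words, some lag fits the entire record before time $s$ and clearly fails afterwards. Data are not discarded at an alarm: \eqref{eq:fit} always goes back to the first sample.

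\begin{lemma}\label{lem:conc}
For any mean sequence and any $n\geq2$, the following event $G_n$ has probability at least $1-n^{-2}$: for all $p\geq1$ and all intervals $K\subset[p+1,n]$,
\[
\tfrac12\Delta_p(K)^2-\eta_n(|K|)\leq Q_p(K)\leq2\Delta_p(K)^2+\eta_n(|K|).
\]
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

Before analyzing the Lag-Scan, we bound the cost of an arbitrary monitor.

\begin{theorem}\label{thm:LB}
Let $\kappa>1$, $C>0$, and $\cA\in\cM(\kappa,C)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every integer $m\geq2$ with $\kappa<1+\lambda_m$,
\[
N(\cA,T)\geq\frac{\log T}{\log\lambda_m}-O(1).
\]
\item If $\kappa<2$, then $N(\cA,T)\geq\frac{2-\kappa}{\kappa}\,T-O(1)$.
\end{enumerate}
If all pre- and post-change means are restricted to $\{0,1\}$, the bounds hold with right-hand sides $\log T/\log\lambda_m-O(\log\log T)$ and $\Omega(T/\log T)$, respectively.
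\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

The matching upper bound depends on a deterministic fact: lags that fit and then fail must grow at the rate $\lambda_m$. To state it, fix a real sequence $\theta$, an integer $D\geq1$, and positive tolerances $\delta(1),\dots,\delta(D)$. A \emph{window} is an interval of at most $D$ positive integers. For windows $K$ and $K-h$, write $K\sim_c K-h$ if
\[
\Big(\sum_{i\in K}(\theta_i-\theta_{i-h})^2\Big)^{1/2}\leq c\,\delta(|K|).
\]
We say that $r$ is a \emph{$c$-period up to $t$} if $K\sim_cK-r$ for every window $K\subset[r+1,t]$.

\begin{lemma}\label{lem:five}
Let $m\geq2$ be an integer and $H=24m$. Let $J_k=[s_k,e_k]$, $1\leq k\leq5$, be windows with $e_k<s_{k+1}$ for $k<5$. Let $p_k\geq D$ be integers such that, for each $k$,
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $s_k>mp_k+2D$;
\item $p_k$ is a $1$-period up to $s_k-1$;
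\item $J_k\not\sim_HJ_k-p_k$.
\end{enumerate}
Then $p_5\geq4p_1$, and
\begin{equation}\label{eq:dich}
p_5\geq(m-1)p_4+p_3-D\quad\text{or}\quad p_5\geq\lambda_m^4\,p_1.
\end{equation}
\end{lemma}
\begin{proof}
See the appendix.
\end{proof}

For $m=2$, the first alternative is the three squares inequality up to one window length. The second alternative replaces the assumption that the shortest word is not a power, which has no stable meaning under noise. Either alternative gives growth at rate $\lambda_m$.

\begin{theorem}\label{thm:UB}
Let $\kappa>1$, and let $m$ and $C_m$ be as in \eqref{eq:const}. Then $\cA_{ls}\in\cM(\kappa,C)$ for all $C\geq C_m$, and $N(\cA_{ls},T)=O(T)$. If $\kappa>2$, then
\begin{equation}\label{eq:UB}
N(\cA_{ls},T)\leq\frac{\log T}{\log\lambda_m}+O(1).
\end{equation}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

Since $m-1<\lambda_m<m$, the two theorems combine as follows.

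\begin{corollary}\label{cor}
Let $m$ be as in \eqref{eq:const} and $C\geq C_m$. If $1<\kappa<2$, then $N^*(T)=\Theta(T)$. If $m<\kappa<1+\lambda_m$, then
\[
N^*(T)=\frac{\log T}{\log\lambda_m}+O(1).
\]
If $1+\lambda_m\leq\kappa\leq m+1$, then
\[
\frac{\log T}{\log\lambda_{m+1}}-O(1)\leq N^*(T)\leq\frac{\log T}{\log\lambda_m}+O(1).
\]
\end{corollary}

\section{Change Detection With a Late Change Point}\label{sec:late}
The guarantee \eqref{eq:detect} is uniform over all periods, but the constant $C_m$ is large. We now fix the two laws and let $\nu\to\infty$. In this regime the formula $(\log\beta)/I$ of \cite{bgw} can be recovered, with $\nu$ in place of $\beta$.

We run a generalized likelihood ratio test for short periods alongside the Lag-Scan. At time $n$, put $\ell=\log n$ and consider the integers $p\geq1$ and $s\leq n$ for which
\begin{equation}\label{eq:fine}
\begin{gathered}
p\leq\sqrt\ell,\qquad n-s+1\leq\ell^2,\qquad s-1-p\geq n/2,\\
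Q_p([p+1,s-1])\leq\eta_n(s-1-p).
\end{gathered}
\end{equation}
For each residue class $c$ modulo $p$ that meets $[s,n]$, let $d_c$ be the number of its points in $[s,n]$. Let $Y_c$ be the average of the observations of that class in $[s,n]$, minus their average in $[1,s-1]$. We call $n$ \emph{flagged} if, for some such pair $(p,s)$,
\begin{equation}\label{eq:glr}
\Big(\sum_cd_cY_c^2\Big)^{1/2}>\sqrt{2\ell}+\ell^{1/3}.
\end{equation}
The monitor $\cA_+$ consists of the alarms of $\cA_{ls}$ together with the first flagged time, if any, in each block $[2^{2^j},2^{2^{j+1}}-1]$, $j\geq0$.

\begin{theorem}\label{thm:late}
Let $\kappa>2$, let $m$ be as in \eqref{eq:const}, and let $C\geq C_m$. Then $\cA_+\in\cM(\kappa,C)$, and for $T\geq2$,
\begin{equation}\label{eq:plus}
N(\cA_+,T)\leq\frac{\log T}{\log\lambda_m}+\log_2\log T+O(1).
\end{equation}
Further, fix $\theta,\theta'$ with a common period and $I>0$, and let $0<\epsilon<1$. Then
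\begin{equation}\label{eq:lateUB}
\lim_{\nu\to\infty}\Prob_\nu\Big(\cA_+\cap\big[\nu,\nu+\tfrac{(1+\epsilon)\log\nu}{I}\big]\neq\emptyset\Big)=1.
\end{equation}
Conversely, every monitor with $\Expect^\theta_\infty|\cA|<\infty$, even one designed with knowledge of $\theta$ and $\theta'$, satisfies
\begin{equation}\label{eq:lateLB}
\liminf_{\nu\to\infty}\Prob_\nu\Big(\cA\cap\big[\nu,\nu+\tfrac{(1-\epsilon)\log\nu}{I}\big]\neq\emptyset\Big)=0.
\end{equation}
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

For $m<\kappa<1+\lambda_m$, the monitor $\cA_+$ is therefore first-order optimal both in its number of false alarms and, in the sense of \eqref{eq:lateUB}--\eqref{eq:lateLB}, in its delay.

\section{Numerical Examples}\label{sec:num}
The first three sharp cases of Corollary~\ref{cor} are, to three decimals,
\[
\begin{array}{c|c|c}
m&\text{range of }\kappa&\lim N^*(T)/\log T\\ \hline
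2&(2,\,2.618)&2.078\\
3&(3,\,3.414)&1.135\\
4&(4,\,4.303)&0.837
\end{array}
\]
The constructions behind Theorem~\ref{thm:LB} can be evaluated by hand. Take $T=6598$, the number of samples per day in the data of \cite{bgw}. For $\kappa=2.1$, a large multiple of the Fibonacci word forces a false alarm, with probability above $0.99$, at each of the $13$ times $12,20,33,54,\dots,4180$. For $\kappa=1.9$, a signal with one large pulse per period, at position $3125$, does the same at $347$ times. These figures are lower bounds. The constants in Theorem~\ref{thm:UB} have not been optimized and are too large to be informative at this value of $T$.

\section{Conclusions}
For a periodic signal in Gaussian noise with no bound on the period, false alarms cannot be avoided, but their expected number can be kept finite. Its minimax value is linear in the period for a warm-up between one and two periods, and logarithmic for a warm-up longer than two. We have not determined its order at $\kappa=2$, or its leading constant for $1+\lambda_m\leq\kappa\leq m+1$. The Lag-Scan stores the whole record, and a practical version remains to be designed. Lemma~\ref{lem:five} uses only the triangle inequality, so it is available in any model with an analogue of Lemma~\ref{lem:conc}. Whether a logarithmic count is possible for i.p.i.d. processes with arbitrary unknown marginals is left open.

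\appendix

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $p$ and $K$. Put $d=|K|$, $\Delta=\Delta_p(K)$, $F=\sqrt{Q_p(K)+2d}$, and $V=\sqrt{\Delta^2+2d}$. Then $\Expect F^2=V^2$, and $F$ is a $2$-Lipschitz function of the noise vector, even when $K$ and $K-p$ overlap. For such a function, the Gaussian Poincar\'e and concentration inequalities \cite[Theorems 3.20 and 5.6]{blm} give
\[
\operatorname{Var}F\leq4,\qquad\Prob(|F-\Expect F|>x)\leq2e^{-x^2/8}.
\]
The first implies $V-2\leq\Expect F\leq V$. Take $x=\sqrt{40\log n}$ and $u=9\sqrt{\log n}$, so that $u\geq x+2$. There are at most $n^3/6$ pairs $(p,K)$. Hence, with probability at least $1-n^{-2}$, we have $|F-V|\leq u$ for all of them. In that case
\[
\Delta^2-2uV\leq Q_p(K)\leq\Delta^2+2uV+u^2.
\]
Now use $V\leq\Delta+\sqrt{2d}$, together with $2u\Delta\leq\Delta^2/2+2u^2$ on the left and $2u\Delta\leq\Delta^2+u^2$ on the right. The claim follows because $2u^2+2u\sqrt{2d}\leq\eta_n(d)$.
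\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Call a position $b$ of a binary word $v$ a \emph{break} if there is an integer $P\geq1$ such that
\[
b-1\geq\kappa P,\qquad v_i=v_{i-P}\ \ (P<i<b),\qquad v_b\neq v_{b-P}.
\]
Choose an amplitude $A>0$ and an integer $L\geq1$ with
\begin{equation}\label{eq:AL}
A^2L/2\geq C\big(\log T+\sqrt{L\log T}\big).
\end{equation}
Let $v$ have length $M=\lfloor T/L\rfloor$. Repeat each letter $L$ times, multiply by $A$, and extend periodically. This gives a sequence $\theta$ with period $LM\leq T$.

Let $b>L$ be a break with lag $P$. Consider the change point model whose pre-change mean $\theta^\circ$ is the periodic extension of $\theta_1,\dots,\theta_{LP}$, whose post-change mean is $A-\theta^\circ$, and whose change point is $\nu=L(b-1)+1$. We have $\nu>\kappa LP$, $L^2\leq\nu\leq T$, and $I(\nu,L)=A^2L/2$. So \eqref{eq:detect} applies with $d=L$. By the definition of a break, the means in this model agree with $\theta$ through time $Lb=\nu+L-1$. Therefore
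\[
\Prob^\theta_\infty\big(\cA\cap[\nu,\nu+L-1]\neq\emptyset\big)\geq1-\nu^{-2}.
\]
Different breaks give disjoint intervals, so
\begin{equation}\label{eq:reduction}
N(\cA,T)\geq\#\{\text{breaks of }v\}-L-1.
\end{equation}
Condition \eqref{eq:AL} holds with $L=1$ and $A$ large. It also holds with $A=1$ and $L=\lceil C'\log T\rceil$, where $C'$ depends only on $C$. All the claims thus follow from \eqref{eq:reduction} and the two counts below.

(a) We use the standard Sturmian words \cite[Ch.~2]{lothaire}. Put $a=m-1$ and
\[
w_0=0,\qquad w_1=0^a1,\qquad w_{k+1}=w_k^aw_{k-1}.
\]
Each word is a prefix of the next, so they define an infinite word $w$. The lengths $q_k=|w_k|$ satisfy $q_{k+1}=aq_k+q_{k-1}$, and hence $q_k/\lambda_m^k$ has a positive limit. The words $w_{k+1}w_k$ and $w_kw_{k+1}$ differ in exactly their last two letters. This is clear for $k=0$, and follows by induction from
\[
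w_{k+1}w_k=w_k^a\,w_{k-1}w_k,\qquad w_kw_{k+1}=w_k^a\,w_kw_{k-1}.
\]
For $k\geq1$, the first of these words is a prefix of $w$, and the second has period $q_k$. So the period $q_k$ first fails in $w$ at $b_k=q_{k+1}+q_k-1$. Since $(b_k-1)/q_k\to1+\lambda_m>\kappa$, the position $b_k$ is a break for all large $k$. The prefix of $w$ of length $M$ therefore has at least $\log M/\log\lambda_m-O(1)$ breaks.

(b) Let $R=\lfloor(\kappa-1)(M-1)/\kappa\rfloor$ and $v=0^R\,1\,0^{M-R-1}$. For each integer $P$ with $R<P\leq R/(\kappa-1)$, the position $R+1+P$ is at most $M$ and is a break with lag $P$. This gives $(2-\kappa)M/\kappa-O(1)$ breaks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:five}]
Write $a=m-1$ and $\lambda=\lambda_m$. The relation $\sim_c$ is symmetric, and the constants add along a chain. In Steps 1--3, $r\geq D$ is an integer and $c\leq m+19$, so that
\[
2c+1\leq2(c+a)+3\leq4m+39\leq H.
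\]
By (ii), these steps apply with $c=1$ to any lag $p_j$ that belongs to a later window than those involved.

\smallskip
\emph{Step 1: If $r$ is a $c$-period up to $e_k$, then}
\begin{equation}\label{eq:step1}
r\geq s_k-p_k>ap_k+2D.
\end{equation}
Suppose that $r<s_k-p_k$. Then $J_k-p_k\subset[r+1,e_k]$. Also $J_k-r\subset[p_k+1,s_k-1]$, because $r\geq D$. Hence
\[
J_k\sim_cJ_k-r\sim_1J_k-r-p_k\sim_cJ_k-p_k,
\]
contrary to (iii). The second inequality in \eqref{eq:step1} is (i).

\smallskip
\emph{Step 2: If $r$ is a $c$-period up to $e_k$, then $z=r-ap_k$ exceeds $2D$ and is a $(c+a)$-period up to $p_k+2D$.}

The first claim is \eqref{eq:step1}. For a window $K\subset[z+1,p_k+2D]$, condition (i) gives $K+ap_k\subset[r+1,s_k-1]$. So $K\sim_aK+ap_k\sim_cK-z$.

\smallskip
\emph{Step 3: If $r$ is a $c$-period up to $e_{k+1}$, then}
\begin{equation}\label{eq:step3}
r\geq(a-1)p_{k+1}+s_k\geq(a^2+1)p_k.
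\end{equation}
Write $p=p_k$, $q=p_{k+1}$, $s=s_k$, $J=J_k$, and $z=r-aq$. By Step 1, $q>ap$ and $s\leq p+q$. By Step 2, $z>2D$ is a $(c+a)$-period up to $q+2D$. Suppose that $z<s-q$. Then $z<p$. Both $J-q$ and $J-p$ lie in $[z+1,q+2D]$, and $J-z\subset[q+1,s-1]$. Consequently
\begin{align*}
J&\sim_1J-q\sim_{c+a}J-q-z\sim_1J-z\\
&\sim_1J-z-p\sim_{c+a}J-p,
\end{align*}
contrary to (iii). So $z\geq s-q$, which is the first inequality in \eqref{eq:step3}. The second follows from $q>ap$ and $s>(a+1)p$.

In particular, $p_5\geq2p_3\geq4p_1$.

\smallskip
For the rest of the proof, put
\[
p=p_3,\qquad q=p_4,\qquad z=p_5-aq,\qquad y=p-z.
\]
We assume that the first alternative in \eqref{eq:dich} fails, so that $y>D$, and prove the second.

\smallskip
\emph{Step 4: Either $p_5\geq\lambda^4p_1$, or both $z$ and $y$ are $(m+17)$-periods up to $p+2D$.}

By Step 2, $z>2D$ is an $m$-period up to $q+2D$, which settles the claim for $z$. For a window $K$ with $K+z\subset[p+1,\min\{q,2p\}+2D]$, we have $K\sim_mK+z\sim_1K-y$. Thus
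\begin{equation}\label{eq:y}
y\text{ is an $(m+1)$-period up to }\min\{q,2p\}-z+2D.
\end{equation}
If $q\geq p+z$, this settles the claim for $y$.

Suppose instead that $q<p+z$. Then $ap<q<2p$, so $a=1$ and $m=2$. Put $x=q-p$. By Step 2, $x>2D$ is a $2$-period up to $p+2D$. By \eqref{eq:y}, $y$ is a $3$-period up to $y+x+2D$. There are two cases.

If $x\leq p/4$, apply Step 3 with $k=1$ and $r=p$. It gives $s_1\leq p$, so $e_1\leq p+D$. Step 1 with $k=1$ and $r=x$ then gives $x>p_1$. Hence $p_5\geq2p\geq8x>\lambda^4p_1$, because $\lambda_2^4<7$.

If $x>p/4$, take a window $K\subset[y+1,p+2D]$. Let $j\geq0$ be the smallest integer with $\min K-jx\leq y+x$. Then $K-jx\subset[y+1,y+x+D]$, and $j\leq4$ because $p+2D<5x$. Therefore
\[
K\sim_8K-jx\sim_3K-jx-y\sim_8K-y.
\]
So $y$ is a $19$-period up to $p+2D$, as required.

\smallskip
\emph{Step 5: Conclusion.}
We may assume the second alternative of Step 4. Let $r=\min\{y,z\}$ and $r'=p-r$, so that $D\leq r\leq p/2$. We claim that $r$ is an $(m+19)$-period up to $2p$. Let $K\subset[r+1,2p]$ be a window.
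\begin{itemize}[leftmargin=*]
\item If $\min K\leq p$, then $K\subset[r+1,p+D]$, and Step 4 applies directly.
\item If $p<\min K\leq p+r$, then $K-r\subset[r'+1,p+D]$. Using the lag $r'$, we get $K\sim_1K-p\sim_{m+17}K-r$.
\item If $\min K>p+r$, then
\[
K\sim_1K-p\sim_{m+17}K-p-r\sim_1K-r.
\]
\end{itemize}
This proves the claim. By Step 1, $e_2\leq p_2+p+D\leq2p$. So Step 3 applies to $r$ with $k=1$, as well as to $p_5$ with $k=3$, and
\[
p_5\geq(a^2+1)p\geq2(a^2+1)r\geq2(a^2+1)^2p_1.
\]
It remains to check that $2(a^2+1)^2\geq\lambda^4$. For $a=1$, this reads $8\geq\lambda_2^4$. For $a\geq2$, the identity $\lambda-\lambda^{-1}=a$ gives $\lambda^2<a^2+2<\sqrt2\,(a^2+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
\emph{Detection.} Take $T,\theta,\theta',\nu,d$ as in Definition~\ref{def:class}, and put $n=\nu+d-1$. If $\nu<n_0$, there is an alarm at $\nu$. Otherwise, let $p$ be the largest multiple of $T$ below $\nu/\kappa$. Since $T<\nu/\kappa$, we have $p\geq\nu/(2\kappa)$. Taking $n_0\geq4\kappa^2$ then ensures $p\geq d$.

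It follows that $\Delta_p(K)=0$ for $K\subset[p+1,\nu-1]$, and that $\Delta_p([\nu,n])^2=2I(\nu,d)$. Since $n\leq\nu^2$, condition \eqref{eq:visible} with $C\geq C_m$ gives $I(\nu,d)\geq(B+2)\eta_n(d)$. On $G_n$, conditions \eqref{eq:range}--\eqref{eq:break} thus hold with $s=\nu$. So there is an alarm at $n$ unless there has already been one in $[\nu,n-1]$. Lemma~\ref{lem:conc} now gives \eqref{eq:detect}.

\smallskip
\emph{False alarms.} Let there be no change. As the bounds increase with $T$, we may assume that $\theta$ has period $T$. Call an alarm at time $n$ \emph{regular} if $n\geq n_0$ and $G_n$ occurs. The expected number of other alarms is at most $n_0$.

List the regular alarms as $e_1<e_2<\cdots$. For each, choose a pair $(s_k,p_k)$ that triggers it, and put $J_k=[s_k,e_k]$. Then $s_k\geq n_0$ and $e_k<s_{k+1}$. By \eqref{eq:fit}, \eqref{eq:break}, and the definition of $G_{e_k}$,
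\begin{align}
\Delta_{p_k}(K)^2&\leq4\eta_{e_k}(|K|),\quad K\subset[p_k+1,s_k-1],\label{eq:r1}\\
\Delta_{p_k}(J_k)^2&>8H^2\eta_{e_k}(|J_k|).\label{eq:r2}
\end{align}

We first show that regular alarms stop by time $O(T)$. Let $T'$ be the smallest multiple of $T$ with $T'\geq|J_k|$. If $s_k-T'>p_k$, then $J_k-T'\subset[p_k+1,s_k-1]$. Periodicity gives $\Delta_{p_k}(J_k-T')=\Delta_{p_k}(J_k)$, which contradicts \eqref{eq:r1}--\eqref{eq:r2}. Hence
\[
s_k\leq p_k+T'\leq s_k/\kappa+T+\sqrt{s_k}.
\]
For $n_0$ large, $\sqrt{s_k}\leq(1-1/\kappa)s_k/2$, and so
\begin{equation}\label{eq:end}
s_k\leq2\kappa T/(\kappa-1).
\end{equation}
The $s_k$ are distinct, so this proves $N(\cA_{ls},T)=O(T)$.

Now let $\kappa>2$, so that $\kappa>m$, and write $\lambda=\lambda_m$. Consider five consecutive regular alarms, relabeled $1,\dots,5$, with $p_5<\lambda^4p_1$. By \eqref{eq:range}, $s_5<2\lambda^4s_1$. Put $D=\lfloor\sqrt{s_5}\rfloor$, so that each $J_k$ is a window. For $n_0$ large, depending only on $\kappa$,
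\[
p_k\geq\frac{s_1}{2\kappa}\geq D,\qquad s_k-mp_k>\Big(1-\frac m\kappa\Big)s_1\geq2D,
\]
and $e_5\leq s_1^2$. The last inequality gives $\eta_{e_k}\leq\eta_{e_5}\leq2\eta_{e_k}$. By \eqref{eq:r1}--\eqref{eq:r2}, Lemma~\ref{lem:five} applies with $\delta(d)^2=4\eta_{e_5}(d)$. Note also that $D\leq\sqrt{2\kappa p_5}$ and $\lambda^4>4$.

Returning to the original labels, we conclude that for every $k\geq5$ we have $p_k\geq4p_{k-4}$, and that either $p_k\geq\lambda^4p_{k-4}$ or
\[
p_k+\sqrt{2\kappa p_k}\geq(m-1)p_{k-1}+p_{k-2}.
\]
Put $x_k=p_k\lambda^{-k}$. By \eqref{eq:lambda}, in both cases
\[
x_k\big(1+\sqrt{2\kappa/p_k}\big)\geq\min_{j<k}x_j.
\]
Also $x_1,\dots,x_4\geq\lambda^{-4}$, and $p_k\geq4p_{k-4}$ implies $\sum_kp_k^{-1/2}\leq8$. By induction,
\[
p_k\geq\lambda^{k-4}e^{-8\sqrt{2\kappa}}\quad\text{for all }k.
\]
On the other hand, \eqref{eq:range} and \eqref{eq:end} give $p_k\leq2T$. So on every sample path there are at most $\log T/\log\lambda+O(1)$ regular alarms, which proves \eqref{eq:UB}.
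\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:late}]
Adding alarms preserves \eqref{eq:detect}, so $\cA_+\in\cM(\kappa,C)$.

\smallskip
\emph{Proof of \eqref{eq:plus}.} Let $\theta$ have period $T$, let there be no change, and let $n\geq T^8$ exceed a sufficiently large absolute constant. On $G_n$, any pair satisfying \eqref{eq:fine} also satisfies the deterministic condition
\[
\Delta_p([p+1,s-1])^2\leq4\eta_n(n).
\]
Fix a pair that satisfies this condition and the first line of \eqref{eq:fine}. The interval $[p+1,s-1]$ contains at least $n/(4T)$ disjoint full periods, so
\[
\max_{i>p}(\theta_i-\theta_{i-p})^2\leq16T\eta_n(n)/n=O\big(T\sqrt{\ell/n}\big).
\]
Along a residue class modulo $p$, the sequence $\theta$ takes all its values within $T$ steps. Its oscillation on the class is therefore
\[
O\big(T^{3/2}(\ell/n)^{1/4}\big)=O\big(n^{-1/16}\ell^{1/4}\big)\leq1/\ell.
\]
Hence $\sum_cd_c(\Expect Y_c)^2\leq1$.

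The variables $\sqrt{d_c}\,(Y_c-\Expect Y_c)$ are independent and Gaussian, with variances at most $1+2p\ell^2/n\leq1+1/\ell$. So the left side of \eqref{eq:glr} is at most $1+\sqrt{1+1/\ell}\,\chi$, where $\chi$ is the norm of a standard Gaussian vector of dimension at most $\sqrt\ell$. Gaussian concentration gives $\Prob(\chi>\ell^{1/4}+x)\leq e^{-x^2/2}$. For large $n$, \eqref{eq:glr} implies this event with $x=\sqrt{2\ell}+\ell^{1/3}/2$. There are at most $\ell^{5/2}$ pairs, so
\begin{equation}\label{eq:rho}
\Prob^\theta_\infty(n\text{ is flagged})\leq\rho_n:=n^{-2}+n^{-1}\ell^{5/2}e^{-\ell^{5/6}/2}.
\end{equation}
The series $\sum\rho_n$ converges, and at most $\log_2\log T+O(1)$ blocks meet $[1,T^8]$. With Theorem~\ref{thm:UB}, this proves \eqref{eq:plus}.

\smallskip
\emph{Proof of \eqref{eq:lateUB}.} Let $T$ be the common period, $d=\lfloor(1+\epsilon)(\log\nu)/I\rfloor$, and $n=\nu+d-1$. For large $\nu$, the pair $(p,s)=(T,\nu)$ satisfies \eqref{eq:fine} on $G_n$. For this pair,
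\[
\sum_cd_c(\Expect Y_c)^2=2I(\nu,d)=2(1+\epsilon)\log\nu+O(1),
\]
while the noise contributes a term that is bounded in probability. The threshold in \eqref{eq:glr} is $(1+o(1))\sqrt{2\log\nu}$. So $n$ is flagged with probability tending to one.

The block that contains $n$ starts after $\sqrt\nu$. By \eqref{eq:rho}, the probability that it contains a flagged time before $\nu$ is at most $\sum_{k>\sqrt\nu}\rho_k\to0$. Thus, with probability tending to one, its first flagged time lies in $[\nu,n]$.

\smallskip
\emph{Proof of \eqref{eq:lateLB}.} We use a change of measure, as in \cite{lai}. Let $W_\nu$ be the interval in \eqref{eq:lateLB}, and let $E_\nu$ be the event that it contains an alarm. Consider the log likelihood ratio of $\Prob_\nu$ to $\Prob^\theta_\infty$ for the data up to the end of $W_\nu$. Under $\Prob_\nu$, it is Gaussian with mean $(1-\epsilon)\log\nu+O(1)$ and variance $O(\log\nu)$. Therefore
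\[
\Prob^\theta_\infty(E_\nu)\geq\nu^{-(1-\epsilon/2)}\big(\Prob_\nu(E_\nu)-o(1)\big).
\]
If \eqref{eq:lateLB} failed, $\sum_{\nu\geq2}\Prob^\theta_\infty(E_\nu)/\log\nu$ would diverge. But $\sum_{\nu\geq2:\,n\in W_\nu}1/\log\nu$ is bounded in $n$. So the series is at most a constant times $\Expect^\theta_\infty|\cA|$, which is finite.
\end{proof}

\end{document}
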